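# How Badly Can a Well-Behaved Map Behave?

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $K\subset\mathbb R^n$, $n\ge2$, be a compact convex set with nonempty interior. Call a continuous map $g:K\to K$ *well behaved* if, for every nonexpansive $T:K\to K$ and all stepsizes satisfying Wittmann's conditions, every limit point of the scheme $x_{k+1}=\lambda_kg(x_k)+(1-\lambda_k)T(x_k)$ is a fixed point of $T$. We show that a well-behaved map can be expansive but is always 3-Lipschitz, and that no smaller constant is valid for all $K$. The map $I-g$ need not be monotone, but its divergence along every plane must be nonnegative.

Conversely, if $I-g$ is $L$-Lipschitz with $L<1$, then $g$ is well behaved whenever these divergences are at least $3L/(1-L)$ times the norm of the skew part of the Jacobian. No factor below $L/\pi$ suffices. In particular, short gradient steps that preserve $K$ are well behaved exactly when the gradient is Lipschitz and the function is subharmonic on every plane. For inside averaging, the corresponding property is equivalent to strict monotonicity of $I-g$.

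**Key Words:** Fixed Point Problems, Averaging Schemes, Viscosity Approximation, Expansive Maps, Area Contraction.

## 1 Introduction

Iterating a nonexpansive map $T:K\to K$ can produce a sequence that circles the fixed point set $FP(T)$ forever. Epelman, Magnanti and Perakis [7] proposed to suppress this motion by mixing in a vanishing amount of a "well-behaved" map $g$, through either *outside averaging*

$$x_{k+1}=\lambda_kg(x_k)+(1-\lambda_k)T(x_k)\tag{1}$$

or *inside averaging*

$$x_{k+1}=T\big(\lambda_kg(x_k)+(1-\lambda_k)x_k\big).\tag{2}$$

They used the term informally, with contractions and the identity as their two models. In this paper we turn it into a definition and ask which maps qualify.

Throughout, $n\ge2$, the set $K\subset\mathbb R^n$ is compact and convex with nonempty interior, and $g:K\to K$ is continuous. The stepsizes $\lambda_k\in(0,1]$ satisfy Wittmann's conditions [19]:

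**A1** $\lambda_k\to0$.

**A2** $\sum_k\lambda_k=\infty$.

**A3** $\sum_k|\lambda_{k+1}-\lambda_k|<\infty$.

We call $g$ **well behaved** if every limit point of (1) lies in $FP(T)$, for every nonexpansive $T:K\to K$, every $x_0\in K$ and all such stepsizes. This is the conclusion that Theorem 3 of [7] gives for contractions.

Halpern [9] and Wittmann [19] treated constant maps $g$, and Dunn [6] treated the identity. The contractive case became known as viscosity approximation through the work of Moudafi [14] and Xu [20]. Suzuki [18] extended it to Meir–Keeler contractions, and quantitative versions appear in [2], [5], [11] and [16]. Maingé and Moudafi [13] allowed nonexpansive $g$ under further hypotheses. Scheme (2) is equivalent to Yamada's hybrid steepest descent method [21], which Ogura and Yamada [15] studied for paramonotone Lipschitz operators. In all of these results on (1) and (2), the map $A=I-g$ is monotone. We know of no earlier necessary condition on a general continuous $g$.

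For outside averaging, the relevant property turns out to be weaker than monotonicity. For a matrix $B$, define

$$\delta(B)=\min_{e_1,e_2\text{ orthonormal}}\big(\langle Be_1,e_1\rangle+\langle Be_2,e_2\rangle\big),\qquad\omega(B)=\tfrac12\|B-B^t\|.$$

Thus $\delta(B)$ is the sum of the two smallest eigenvalues of the symmetric part of $B$. Monotonicity says that the flow of $-A$ does not increase lengths, whereas $\delta(DA)\ge0$ says that it does not increase areas. We prove the following.

- Every well-behaved map is 3-Lipschitz and satisfies $\delta(DA)\ge0$ almost everywhere. On the cube, the constant 3 is best possible (Section 3.1).
- Inside averaging works for all $T$ exactly when $A$ is strictly monotone (Section 3.2).
- If $A$ is $L$-Lipschitz with $L<1$ and $\delta(DA)\ge\frac{3L}{1-L}\,\omega(DA)$ almost everywhere, then $g$ is well behaved. The factor has the correct order as $L\to0$ (Section 4.1).
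- These results characterize the well-behaved gradient steps exactly when $n=2$, and up to a factor of two in the step length when $n\ge3$ (Section 4.2).

Our proofs borrow several classical ideas. We pass to continuous time as in stochastic approximation [1], and we use the fact that nonexpansive dynamics are isometric in the limit [3], [8]. Excluding recurrence by means of spanning surfaces of small area is the idea behind the Bendixson criteria of Smith [17] and Li and Muldowney [12]. We also use harmonic spanning surfaces, as in Douglas's solution of Plateau's problem [4]. The key new estimate is Lemma 4, which controls the circulation of $A$ along an isometric orbit with constants independent of the dimension and the period.

### Preliminaries:

We write $\Pr_S$ for the projection onto a closed convex set $S$. Fix a smooth probability density $\chi$ with compact support in the interior of $K$, and for $0<\epsilon<1$ put

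$$g^\epsilon(x)=\frac1{1-\epsilon}\int g\big((1-\epsilon)x+\epsilon z\big)\chi(z)\,dz.\tag{3}$$

The maps $g^\epsilon$ are smooth near $K$ and converge to $g$ uniformly on $K$. If $g$ is Lipschitz, each Jacobian $Dg^\epsilon(x)$ is an average of Jacobians of $g$.

Whenever $T$ is given, we place the origin at one of its fixed points.

**Proposition 1:** *The set $R=\bigcap_jT^j(K)$ is compact and convex, and contains $FP(T)$. Some orthogonal matrix $U$ satisfies $UR=R$ and $T=U$ on $R$.*

**Proof:** Compactness gives $T(R)=R$. A nonexpansive map of a compact metric space onto itself is an isometry [8]. Since $T(0)=0$, the restriction of $T$ to $R$ preserves inner products, and so extends to an orthogonal matrix $U$. If $x=\sum_ip_ix_i$ is a convex combination of points of $R$, then

$$\|T(x)-Ux\|^2+\sum_ip_i\|x-x_i\|^2=\sum_ip_i\|T(x)-Ux_i\|^2\le\sum_ip_i\|x-x_i\|^2 .$$

Hence $T=U$ on the convex hull of $R$. This hull is therefore mapped onto itself, and so lies in $R$. Q.E.D.

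## 2 Limiting Trajectories

### 2.1 The Averaged Map

Let $\Gamma$ be the closure of $\{U^j:j\in\mathbb Z\}$, a compact abelian group with Haar probability measure $dV$. For $y\in R$, define

$$\bar g(y)=\int_\Gamma V^{-1}g(Vy)\,dV,\qquad v(y)=U^{-1}\bar g(y)-y .$$

Both maps commute with $U$. The matrix $Q=I-\int_\Gamma V\,dV$ is the orthogonal projection onto $\ker(U-I)^\perp$. Thus $FP(T)=R\cap\ker Q$, and $y-Qy\in FP(T)$ for all $y\in R$.

A *trajectory* is a Lipschitz curve $y:\mathbb R\to R$ that satisfies, at every point of differentiability,

$$\langle\dot y-v(y),\,y-p\rangle\le0\quad\text{for all }p\in R.\tag{4}$$

**Theorem 1:** *Under conditions A1–A3, every limit point of (1) equals $y(0)$ for some trajectory $y$.*

**Proof:** Let $\Delta$ be the diameter of $K$ and let $t_k=\sum_{j<k}\lambda_j$. For $l\ge k$, nonexpansiveness gives $\|x_l-T^{l-k}(x_k)\|\le\Delta(t_l-t_k)$. Since the compact sets $T^j(K)$ decrease to $R$, condition A1 implies that $\operatorname{dist}(x_k,R)\to0$. Moreover,

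$$\|x_l-U^{l-k}x_k\|\le\Delta(t_l-t_k)+2\operatorname{dist}(x_k,R).\tag{5}$$

Suppose $x_{k_i}\to\bar x$, and set $y_i(t)=U^{k_i-k}x_k$ for $t_k\le t+t_{k_i}<t_{k+1}$. By A2, (5) and the Arzelà–Ascoli argument, a subsequence converges locally uniformly to a $\Delta$-Lipschitz curve $y:\mathbb R\to R$ with $y(0)=\bar x$.

Fix $p\in R$ and put $p_k=U^{k-k_i}p$. Since $p_{k+1}=T(p_k)$,

$$\|x_{k+1}-p_{k+1}\|^2\le\|x_k-p_k\|^2+2\lambda_k\langle g(x_k)-T(x_k),T(x_k)-p_{k+1}\rangle+\lambda_k^2\Delta^2.\tag{6}$$

Uniformly on bounded time intervals, the inner product in (6) differs by $o(1)$ from the value at $(V,t)=(U^{k-k_i},t_k-t_{k_i})$ of the continuous function

$$\langle U^{-1}V^{-1}g(Vy(t))-y(t),\,y(t)-p\rangle .$$

Place mass $\lambda_k$ at each of these points $(V,t)$. On bounded time intervals, the resulting measures converge weakly to $dV\,dt$. To see this, it suffices to test them against a character of $\Gamma$ times the indicator of an interval. The trivial character gives the length of the interval in the limit. Any other character takes a value $\zeta\ne1$ at $U$, and summation by parts yields

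$$|1-\zeta|\,\Big|\sum_{k=a}^b\lambda_k\zeta^k\Big|\le\lambda_a+\lambda_b+\sum_{k\ge a}|\lambda_{k+1}-\lambda_k|,$$

which tends to zero as $a\to\infty$. Summing (6) and letting $i\to\infty$ therefore gives, for $s<t$,

$$\|y(t)-p\|^2-\|y(s)-p\|^2\le2\int_s^t\langle v(y),y-p\rangle .$$

Differentiation gives (4). Q.E.D.

**Remark:** If $T$ is firmly nonexpansive, then $R=FP(T)$ and every $g$ works. The restrictions on $g$ come from maps $T$ that sustain oscillations.

### 2.2 A Length Test and an Area Test

When must every trajectory lie in $FP(T)$? Write $y=c+z$ with $z=Qy$. Since $\int_\Gamma Vz\,dV=0$,

$$\langle v(y),Qy\rangle=\int_\Gamma\langle g(c+Vz)-g(c),UVz\rangle\,dV-\|z\|^2.\tag{7}$$

**Lemma 1:** *If (7) is negative for all $y\in R\setminus FP(T)$, then every trajectory lies in $FP(T)$.*

**Proof:** Taking $p=y-Qy$ in (4) gives $\frac d{dt}\|Qy\|^2\le2\langle v(y),Qy\rangle\le0$. Suppose $Qy(t_0)\ne0$. Then $\|Qy(t)\|\ge\|Qy(t_0)\|$ for $t\le t_0$. By compactness, the derivative is at most a negative constant for these $t$. This contradicts the boundedness of $R$. Q.E.D.

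This test covers contractions and the identity. Our second test does not require the distance to $FP(T)$ to decrease. Call a matrix *admissible* if it has the form

$$W=\sum_{m\ge1}w_m(2I-U^m-U^{-m}),\qquad w_m\ge0,\quad\sum_mw_m<\infty .$$

Such a matrix is symmetric and positive semidefinite, and commutes with $U$. Consider the following conditions.

**B1** As $\epsilon\to0$, the map $v$ is the uniform limit on $R$ of maps $v_\epsilon$ that are smooth near $R$ and commute with $U$. Their Jacobians $M$ at points of $R$ are uniformly bounded. For some fixed $c>0$ and all orthonormal $e_1,e_2$, they satisfy

$$\langle Me_1,e_1\rangle+\langle Me_2,e_2\rangle\le-c\,(\|Qe_1\|^2+\|Qe_2\|^2).$$

**B2** For some admissible $W$ and $Z=I-U^{-1}+W$, the function $b(y)=-\langle v(y),Zy\rangle$ is positive on $R\setminus FP(T)$.

Condition B2 forces a trajectory to wind around $FP(T)$, while B1 shrinks the area that it encloses.

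**Lemma 2:** *Under conditions B1 and B2, every trajectory lies in $FP(T)$.*

**Proof:** *Step 1: filling areas.* By a *path* we mean a Lipschitz map $\gamma$ from a compact interval $J$ into $R$ with both endpoints in $FP(T)$. A *filling* of $\gamma$ is a Lipschitz map $S:J\times[0,1]\to R$ with $S(\cdot,0)=\gamma$ that sends the other three sides into $FP(T)$. One example is $S(\tau,u)=\gamma(\tau)-uQ\gamma(\tau)$.

Let $a(\gamma)$ be the infimum of the areas $\iint\|S_\tau\wedge S_u\|$ of all fillings. Inserting a pause in $\gamma$ does not change $a(\gamma)$, since two parametrizations are joined by a homotopy of zero area. For two paths on the same interval, the straight-line homotopy gives

$$|a(\gamma)-a(\tilde\gamma)|\le\int_J\|\gamma-\tilde\gamma\|\,(\|\gamma'\|+\|\tilde\gamma'\|).\tag{8}$$

*Step 2: a projected step reduces area.* The one-form $\alpha=\langle Zy,dy\rangle$ vanishes at points of $FP(T)$, and

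$$|d\alpha(e_1,e_2)|=|\langle(U-U^{-1})e_1,e_2\rangle|\le\|Qe_1\|^2+\|Qe_2\|^2 .$$

By B1, the map $I+\epsilon v_\epsilon$ multiplies the area element of a plane with orthonormal basis $e_1,e_2$ by at most $1-c\epsilon|d\alpha(e_1,e_2)|+O(\epsilon^2)$. The projection $\Pr_R$ does not increase areas. The map $\Psi=\Pr_R\circ(I+\epsilon v_\epsilon)$ commutes with $U$, so it preserves $FP(T)$ and sends fillings to fillings. Applying Stokes' theorem to each filling of $\gamma$, we obtain

$$a(\Psi\circ\gamma)\le(1+O(\epsilon^2))\,a(\gamma)-c\epsilon\Big|\int_\gamma\alpha\Big|.\tag{9}$$

*Step 3: a projected step follows the trajectory.* Let $y$ be a trajectory and $\tau$ a point of differentiability. By (4), the vector $N=v(y(\tau))-\dot y(\tau)$ is normal to $R$ at $y(\tau)$. The function $\langle N,y(\cdot)\rangle$ is thus maximal at $\tau$, so $\langle N,\dot y(\tau)\rangle=0$.

Put $p=\Psi(y(\tau))$ and $q=y(\tau+\epsilon)$. Then $p$ is the projection of $q+\epsilon N+o(\epsilon)$, whence

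$$\|p-q\|^2\le\epsilon\langle N,p-q\rangle+o(\epsilon)\|p-q\|\le o(\epsilon^2)+o(\epsilon)\|p-q\| .$$

Therefore

$$\Psi(y(\tau))=y(\tau+\epsilon)+o(\epsilon).\tag{10}$$

The error in (10) is also $O(\epsilon)$ uniformly in $\tau$.

*Step 4: the area enclosed by the trajectory.* Put $\rho(t)=\|Qy(t)\|$ and fix $s$. For $t\ge s$, let $\gamma_t$ consist of three pieces: the segment from $y(s)-Qy(s)$ to $y(s)$, the arc $y|_{[s,t]}$, and the segment from $y(t)$ to $y(t)-Qy(t)$. By (8), $a(\gamma_t)$ is continuous in $t$. Below, $C$ denotes constants independent of $s$ and $t$.

We compare $\gamma_{t+\epsilon}$ with $\Psi\circ\gamma_t$ by means of (8), after inserting a pause of duration $\epsilon$ at $\Psi(y(s))$. The pause contributes $O(\epsilon^2)$. The remaining arc contributes $o(\epsilon)$, by (10) and dominated convergence. The two segments contribute at most $C\epsilon(\rho(s)+\rho(t))+O(\epsilon^2)$.

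The vector $Zy$ is a nonnegative combination of the vectors $y-U^my$, $m\in\mathbb Z$. Hence (4) gives $\langle\dot y,Zy\rangle\le-b(y)$, and so

$$\Big|\int_{\gamma_t}\alpha\Big|\ge\int_s^tb(y)-C(\rho(s)+\rho(t)).$$

Combining these estimates with (9), we bound the upper right derivative in $t$:

$$D^+a(\gamma_t)\le-c\int_s^tb(y)+C(\rho(s)+\rho(t)).$$

Since $a(\gamma_t)\ge0$ for all $t\ge s$, it follows that

$$c\int_s^\infty b(y)\le C\Big(\rho(s)+\limsup_{t\to\infty}\rho(t)\Big).\tag{11}$$

The right side is bounded in $s$, so $b(y(\cdot))$ is integrable on $\mathbb R$. Being uniformly continuous, it tends to zero at $\pm\infty$. By B2 and compactness, so does $\rho$. Letting $s\to-\infty$ in (11) now gives $b(y(\cdot))\equiv0$. Q.E.D.

## 3 Necessary Conditions

### 3.1 Outside Averaging

We test $g$ against reflections of segments and rotations of discs. Let $D\subset K$ be a closed ball of radius $r$ in a line or a plane, with its center taken as the origin. On a line let $U=-I$, and on a plane let $U$ be a rotation through an irrational multiple of $\pi$. The map $T=U\circ\Pr_D$ is nonexpansive and $FP(T)=\{0\}$.

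**Lemma 3:** *In each of the following cases, some sequence (1) satisfying A1–A3 has a nonzero limit point.*

*I) The mean of $\langle g(y),Uy\rangle$ over the relative boundary of $D$ exceeds $r^2$.*

*II) $D$ is a segment with unit direction $e$, and $\langle g(x)+x,e\rangle=b_0+O(\operatorname{dist}(x,D))$ on $K$ for some constant $b_0$.*

**Proof:** I) By continuity and uniform equidistribution, there are $0<r_1<r_2<r$ and an integer $N$ for which

$$\sum_{j=0}^{N-1}\langle g(U^jy)-U^{j+1}y,\,U^{j+1}y\rangle$$

has a positive lower bound on $\{y\in D:r_1\le\|y\|\le r_2\}$. Take $\lambda_k=\epsilon/(1+\lfloor k/N\rfloor)$ with $\epsilon$ small, and $x_0\in D$ with $\|x_0\|=r_2$. The points $z_k=\Pr_Dx_k$ satisfy $x_k=z_k+O(\epsilon)$ and $z_{k+1}=Uz_k+O(\epsilon)$.

Consider a block of $N$ equal stepsizes that starts at $k$. If $\|z_k\|>r_2$, then $\|z_{k+N}\|\ge r_1$. If $r_1\le\|z_k\|\le r_2$, then during the block $\Pr_D$ acts as the linear projection onto the span of $D$, so

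$$\|z_{l+1}\|^2\ge\|z_l\|^2+2\lambda_k\langle g(x_l)-Uz_l,Uz_l\rangle,\qquad k\le l<k+N .$$

Summing gives $\|z_{k+N}\|\ge\|z_k\|$. Hence $\|z_{jN}\|\ge r_1$ for all $j$.

II) Take $\lambda_k=\epsilon/(k+1)$ and $x_0=re/2$. As long as $s_k=\langle x_k,e\rangle$ lies in $[-r,r]$, we have $s_{k+1}=-s_k+\lambda_kb_0+O(\lambda_k^2)$. The partial sums of $\sum(-1)^k\lambda_k$ and $\sum\lambda_k^2$ are $O(\epsilon)$. For small $\epsilon$, induction gives $(-1)^ks_k=r/2+O(\epsilon)$ uniformly in $k$. Q.E.D.

**Theorem 2:** *If $g$ is well behaved, then $g$ is 3-Lipschitz, $I+g$ is strictly monotone, and $\delta(DA)\ge0$ almost everywhere.*

**Proof:** Applied to segments, Lemma 3(I) says that $I+g$ is monotone. Next take a disc in $K$, identify its plane with $\mathbb C$, and let $\tilde g$ be the component of $g$ in that plane. Since the irrational angles are dense, Lemma 3(I) gives

$$\Big|\frac1{2\pi r}\int_0^{2\pi}\tilde g(re^{i\theta})e^{-i\theta}\,d\theta\Big|\le1.\tag{12}$$

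The smooth maps $g^\epsilon$ in (3) inherit both properties.

The compression of a Jacobian $G=Dg^\epsilon(x)$ to a plane has the form $\zeta\mapsto p\zeta+q\bar\zeta$. Letting $r\to0$ in (12) around an interior point $x$ gives $|p|\le1$. Monotonicity gives $\operatorname{Re}p-|q|\ge-1$. Thus $|q|\le2$, and the compression has norm $|p|+|q|\le3$.

Any two unit vectors $u,w$ lie in a common plane, so $\langle Gu,w\rangle\le3$. Hence $g^\epsilon$, and therefore $g$, is 3-Lipschitz. At an interior point where $g$ is differentiable, (12) likewise gives $\operatorname{Re}p\le1$ for every plane. This is the inequality $\delta(DA)\ge0$.

Finally, if the monotone map $I+g$ were not strictly monotone, then $\langle g(x)+x,e\rangle$ would be constant on some segment with direction $e$. Since $g$ is Lipschitz, Lemma 3(II) would apply. Q.E.D.

Can a map that nearly triples distances really be well behaved?

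**Example:** Let $K=[-1,1]^n$, $0<\beta<1$, and

$$g(x)=\big(\tanh((2+\beta)x_1),\,-\beta x_2,\dots,-\beta x_n\big).$$

Its Lipschitz constant is $2+\beta$. Let $e$ be the first coordinate vector. Every increment of $g$ has the form $g(c+u)-g(c)=-\beta u+m\langle e,u\rangle e$, with $m=m(c,u)\in[0,2+2\beta]$. Given any nonexpansive $T$, put $w=z+Uz$ in (7). The inequality $\xi\xi'\le(\xi+\xi')^2/4$ gives

$$\langle v(y),Qy\rangle\le-\beta\langle z,Uz\rangle+\frac{1+\beta}2\int_\Gamma\langle e,Vw\rangle^2dV-\|z\|^2 .$$

The vector $w$ has no component in the eigenspaces of $U$ for $\pm1$. Thus $w=\sum_{0<\theta<\pi}(w_\theta+\bar w_\theta)$ with $Uw_\theta=e^{i\theta}w_\theta$. The real and imaginary parts of $w_\theta$ are orthogonal and of equal length, so $|e^tw_\theta|^2\le\frac12\|w_\theta\|^2$. By orthogonality of characters, the integral equals $2\sum_\theta|e^tw_\theta|^2\le\frac12\|w\|^2$. Consequently,

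$$\langle v(y),Qy\rangle\le-\frac{1-\beta}4\|Uz-z\|^2 .$$

Theorem 1 and Lemma 1 show that $g$ is well behaved. Letting $\beta\to1$ shows that **the constant 3 is best possible in every dimension $n\ge2$.**

### 3.2 Inside Averaging

The same tools show that inside averaging cannot tolerate the map in this example.

**Theorem 3:** *The map $A=I-g$ is strictly monotone if and only if every limit point of (2) lies in $FP(T)$, for all nonexpansive $T:K\to K$, all $x_0\in K$ and all stepsizes satisfying A1–A3.*

**Proof:** If $x_k$ follows (2), then $u_{k+1}=\lambda_kg(x_k)+(1-\lambda_k)x_k$ has the same limit points and follows (1) with $g\circ T$ in place of $g$. Conversely, any sequence $u_k$ of the latter kind yields a sequence $x_k=T(u_k)$ that follows (2).

For $g\circ T$, expression (7) becomes

$$-\int_\Gamma\langle A(c+Vz)-A(c),Vz\rangle\,dV .$$

Strict monotonicity therefore suffices, by Theorem 1 and Lemma 1.

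For necessity, apply Lemma 3 to $g\circ T$ on segments. Part I shows that $A$ is monotone. If $A$ is not strictly monotone, then $\langle A,e\rangle$ equals a constant $-b_0$ on some segment $D$ with direction $e$. In that case $\langle g(T(x))+x,e\rangle=b_0+\langle x-\Pr_Dx,e\rangle$, and part II applies. Q.E.D.

## 4 Sufficient Conditions

### 4.1 Averaging with Maps That Shrink Areas

How close does the necessary condition $\delta(DA)\ge0$ come to being sufficient? We impose two conditions on $A=I-g$.

**C1** $A$ is $L$-Lipschitz, with $0<L<1$.

**C2** $(1-L)\,\delta(DA)\ge3L\,\omega(DA)$ almost everywhere on $K$.

Put $\kappa=2(1-L)/(3L)$. These conditions place the Jacobians of $A$ in the set

$$\mathcal M=\{B:\ \|B\|\le L,\ \ 2\omega(B)\le\kappa\,\delta(B)\}.$$

This set is closed and invariant under orthogonal conjugation. It is convex because $\omega$ is convex and $\delta$ is concave.

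The next lemma supplies condition B2.

**Lemma 4:** *There is an admissible matrix $W_0$, depending only on $U$, with the following property. Suppose $H$ is smooth near $R$, commutes with $U$, and has Jacobians in $\mathcal M$ on $R$. Then for $y\in R$ and $d=Uy-y$,*

$$-\langle H(y),\,d+\kappa UW_0y\rangle\le(1-L/2)\|d\|^2.\tag{13}$$

**Proof:** *Step 1: a harmonic surface spanning the orbit.* Define the polygon $\gamma(j+\tau)=U^j(y+\tau d)$ for $j\in\mathbb Z$ and $0\le\tau\le1$. Let $h(s,\eta)$ be its Poisson extension to the half-plane $\eta>0$. Then $h$ takes values in $R$, and $h(s+1,\eta)=Uh(s,\eta)$.

Decomposing $y$ into eigenvectors of $U$ and using Fourier series, we can write

$$h(s,\eta)=\sum_\xi c_\xi e^{i\xi s-|\xi|\eta},\qquad Uc_\xi=e^{i\xi}c_\xi .$$

Here $\xi$ ranges over the discrete set of real numbers for which $e^{i\xi}$ is an eigenvalue of $U$. The terms are orthogonal in $L^2$ of every unit interval, so $\sum_\xi\xi^2\|c_\xi\|^2=\|d\|^2$.

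It follows that $\nabla h$ decays exponentially as $\eta\to\infty$ and is square integrable on $\Sigma=(0,1)\times(0,\infty)$. As $\eta\to0$, the pair $(h_s,-h_\eta)$ converges locally in $L^2$ to $(\gamma',\nu)$, where $\nu$ has $L^2$ norm $\|d\|$ on every unit interval.

Let $P_\eta$ be the Poisson kernel. Then $-\partial_\eta P_\eta(s)=\partial_s\big[s/(\pi(s^2+\eta^2))\big]$. Integrating in $s$ and letting $\eta\to0$ gives

$$\int_{-1/2}^{1/2}\nu\,ds=\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{y-\gamma(u)}{u^2-1/4}\,du=W_0y,$$

where $W_0=\sum_{m\ge1}w_m(2I-U^m-U^{-m})$ and

$$w_m=\frac1\pi\,\mathrm{p.v.}\!\int_{m-1}^{m+1}\frac{1-|u-m|}{u^2-1/4}\,du .$$

These weights are $O(m^{-2})$ and are clearly positive for $m\ge2$. The weight $w_1$ is also positive, since $[0,1]$ contributes $(\log3)/(2\pi)$. Thus $W_0$ is admissible.

*Step 2: the surface is nearly conformal.* Let $\sigma_1\ge\sigma_2$ be the singular values of $\nabla h$. Since $h$ is harmonic, the Hopf differential

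$$\Phi=\|h_s\|^2-\|h_\eta\|^2-2i\langle h_s,h_\eta\rangle$$

is a holomorphic function of $s+i\eta$. It satisfies $|\Phi|=\sigma_1^2-\sigma_2^2$, and $\int_0^1|\Phi|\,ds\le2\|d\|^2$ at every height.

Because $U$ is orthogonal, $\Phi$ has period one. It is therefore a holomorphic function of $\zeta=e^{2\pi i(s+i\eta)}$ in the unit disc, and it vanishes at $\zeta=0$. The circular means of $|\Phi/\zeta|$ increase with the radius, so $\int_0^1|\Phi|\,ds\le2e^{-2\pi\eta}\|d\|^2$. Hence

$$\iint_\Sigma(\sigma_1^2-\sigma_2^2)\le\|d\|^2/\pi.\tag{14}$$

*Step 3: flux controls circulation.* Put $B=DH(h)$ and apply Green's theorem on $\Sigma$. The vertical sides cancel because $H$ commutes with $U$, and we obtain

$$\mathcal C:=\int_0^1\langle H(\gamma),\gamma'\rangle\,ds=\iint_\Sigma\langle(B-B^t)h_s,h_\eta\rangle,$$

$$\mathcal F:=\int_0^1\langle H(\gamma),\nu\rangle\,ds=\iint_\Sigma\big(\langle Bh_s,h_s\rangle+\langle Bh_\eta,h_\eta\rangle\big).$$

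The first integrand is bounded in absolute value by

$$2\omega(B)\sigma_1\sigma_2\le\tfrac\kappa2\,\delta(B)(\sigma_1^2+\sigma_2^2).$$

For suitable orthonormal $e_1,e_2$, the second integrand equals

$$\sigma_1^2\langle Be_1,e_1\rangle+\sigma_2^2\langle Be_2,e_2\rangle\ \ge\ \tfrac12\delta(B)(\sigma_1^2+\sigma_2^2)-L(\sigma_1^2-\sigma_2^2).$$

Together with (14), these bounds give

$$|\mathcal C|\le\kappa\big(\mathcal F+L\|d\|^2/\pi\big).\tag{15}$$

*Step 4: returning to the vertex $y$.* For $s\ge0$ we have $\|H(\gamma(s))-H(y)\|\le Ls\|d\|$. Therefore

$$-\langle H(y),d\rangle\le|\mathcal C|+\tfrac L2\|d\|^2 .$$

By periodicity, we may compute $\mathcal F$ over $[1/2,3/2]$, where $\nu$ has integral $UW_0y$. The Cauchy–Schwarz inequality then gives

$$\mathcal F\le\langle H(y),UW_0y\rangle+L\sqrt{13/12}\,\|d\|^2 .$$

We combine these two bounds with (15). Since $\sqrt{13/12}+1/\pi<3/2$ and $\frac L2+\frac32\kappa L=1-\frac L2$, inequality (13) follows. Q.E.D.

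**Theorem 4:** *Every map $g:K\to K$ satisfying conditions C1 and C2 is well behaved.*

**Proof:** Fix $T$. By Theorem 1 and Lemma 2, it suffices to verify B1 and B2. The maps $H_\epsilon=I-\overline{g^\epsilon}$ are smooth near $R$, commute with $U$, and converge uniformly on $R$ to $H=I-\bar g$. Their Jacobians are averages of orthogonal conjugates of Jacobians of $A$, and so lie in $\mathcal M$.

For B1, take $v_\epsilon=U^{-1}(I-H_\epsilon)-I$. Its Jacobians have the form $M=U^{-1}(I-B)-I$ with $B\in\mathcal M$. Split $B=S+\Omega$ into symmetric and skew parts. For orthonormal $e_1,e_2$ and $d_i=Ue_i-e_i$,

$$\langle Me_i,e_i\rangle=-\tfrac12\langle Se_i,e_i\rangle-\tfrac12\langle SUe_i,Ue_i\rangle-\tfrac12\langle(I-S)d_i,d_i\rangle-\langle\Omega e_i,d_i\rangle .$$

The pair $Ue_1,Ue_2$ is also orthonormal. Hence

$$\begin{aligned}\sum_i\langle Me_i,e_i\rangle&\le-\delta(B)-\frac{1-L}2\sum_i\|d_i\|^2+\omega(B)\sum_i\|d_i\|\\&\le-\delta(B)+\frac{2\omega(B)^2}{1-L}-\frac{1-L}4\sum_i\|d_i\|^2 .\end{aligned}$$

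The first two terms of the last line have a nonpositive sum, because $B\in\mathcal M$ and $\omega(B)\le L$. Since $U-I$ is invertible on the range of $Q$, condition B1 follows.

For B2, take $W=\kappa W_0$. Inequality (13) passes from $H_\epsilon$ to $H$. With $d=Uy-y$, we have

$$Uv(y)=-d-H(y),\qquad UZy=d+\kappa UW_0y,\qquad\langle d,UW_0y\rangle=\tfrac12\langle d,W_0d\rangle\ge0 .$$

Therefore

$$b(y)\ge\|d\|^2+\langle H(y),d+\kappa UW_0y\rangle\ge\tfrac L2\|d\|^2,$$

which is positive outside $FP(T)$. Q.E.D.

A small rotation, followed by just enough scaling to make it a contraction, has $\delta$ of order $\omega^2$. One might therefore hope to replace the product $L\omega$ in C2 by a multiple of $\omega^2$. The next example rules this out.

**Example:** Fix $0<L<1$ and a large integer $m$, and put $\theta=2\pi/m$ and $\beta=(L-\theta)/m$. Let $K$ be the product of the unit disc in $\mathbb C$ and the unit ball in $\mathbb R^{n-2}$. Define two maps of $K$ into itself:

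$$g(\zeta,w)=\Big(e^{i\theta}\big((1-\beta)\zeta+\beta\bar\zeta^{\,m-1}\big),\ (1-L)w\Big),\qquad T(\zeta,w)=(e^{i\theta}\zeta,w).$$

The planar block of $DA$ has norm at most $\theta+\beta+(m-1)\beta=L$, so C1 holds. The term in $\bar\zeta^{\,m-1}$ has a symmetric Jacobian with zero trace. Thus

$$\omega(DA)=(1-\beta)\sin\theta\le\theta,\qquad\delta(DA)\ge2\beta\ge\frac{L-\theta}\pi\,\omega(DA).$$

However, $g$ and $T$ agree at $(\zeta,0)$ whenever $\zeta^m=1$. Started at $(1,0)$, scheme (1) cycles through these points for every choice of stepsizes. Letting $m\to\infty$ shows that **the factor $3L/(1-L)$ cannot be replaced by any number below $L/\pi$**, even for polynomial maps with arbitrarily small $\omega(DA)$.

### 4.2 Relaxations and Gradient Steps

By a *relaxation* of $g$ we mean a map $g_\mu=(1-\mu)I+\mu g$ with $0<\mu\le1$. Mixing $g$ with a constant and with the identity leads to an exact statement.

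**Theorem 5:** *Fix $u\in K$. The following are equivalent.*

*I) The map $g$ is Lipschitz and $\delta(DA)\ge0$ almost everywhere.*

*II) For every $\epsilon\in(0,1)$, some relaxation of $(1-\epsilon)g+\epsilon u$ is well behaved.*

**Proof:** Put $A_\epsilon=I-(1-\epsilon)g-\epsilon u$. Wherever $g$ is differentiable, $\delta(DA_\epsilon)=(1-\epsilon)\delta(DA)+2\epsilon$. Thus II implies I, by Theorem 2 and letting $\epsilon\to0$.

Conversely, assume I and let $\Lambda$ be the Lipschitz constant of $A_\epsilon$. With $L=\mu\Lambda$, the map $\mu A_\epsilon$ satisfies C1 and C2 as soon as $2\epsilon(1-\mu\Lambda)\ge3\mu\Lambda^2$. This holds for small $\mu$. Q.E.D.

For gradient steps, the constant map is unnecessary. Call a function $f$ with Lipschitz gradient *2-convex* if $\delta(\nabla^2f)\ge0$ almost everywhere. This means that $f$ is subharmonic on every plane; see Harvey and Lawson [10].

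**Theorem 6:** *Suppose $f$ is continuously differentiable and $g=I-\nabla f$ maps $K$ into $K$.*

*I) Some relaxation $g_\mu=I-\mu\nabla f$ is well behaved if and only if $\nabla f$ is Lipschitz on $K$ and $f$ is 2-convex.*

*Assume these two properties, and let $\Lambda$ be the least Lipschitz constant of $\nabla f$.*

*II) The relaxation $g_\mu$ is well behaved if $\mu\Lambda<1$, and is not if $\mu\Lambda>2$.*

*III) If $n=2$, then $g_\mu$ is well behaved if and only if $\psi(x)=\|x\|^2-\mu f(x)$ is strictly convex on $K$.*

**Proof:** Hessians have $\omega=0$, so Theorem 4 gives sufficiency in I and II. Theorem 2 gives necessity in I. Since $I+g_\mu=\nabla\psi$, it also shows that $\psi$ must be strictly convex, in any dimension. The norm of a symmetric matrix with $\delta\ge0$ is its largest eigenvalue, so convexity of $\psi$ forces $\mu\Lambda\le2$.

It remains to prove sufficiency in III. Fix $T$ and form $v$ from $g_\mu$. If $U^2=I$, then (7) equals

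$$-\tfrac14\langle\nabla\psi(y)-\nabla\psi(Uy),\,y-Uy\rangle,$$

and Lemma 1 applies.

Otherwise $U$ is a rotation through an angle $\theta\notin\pi\mathbb Z$. The Jacobians $G$ of $g_\mu$ are symmetric with $|\operatorname{tr}G|\le2$, and smoothing and averaging preserve these properties. Hence $\operatorname{tr}(U^{-1}G-I)\le-2(1-|\cos\theta|)$, which gives B1. With $W=0$ and $y\notin FP(T)$, strict convexity gives

$$-b(y)=\int_\Gamma\langle\nabla\psi(Vy),UVy-Vy\rangle\,dV<\int_\Gamma\big(\psi(UVy)-\psi(Vy)\big)\,dV=0 .$$

This is B2, and Lemma 2 applies. In both cases, Theorem 1 completes the proof. Q.E.D.

**Example:** On $K=[-1,1]^n$, the double well

$$f(x)=\tfrac14(x_1^2-1)^2+\tfrac12(x_2^2+\dots+x_n^2)$$

is 2-convex with $\Lambda=2$. For $0<\mu<1/2$, the map $I-\mu\nabla f$ preserves $K$ and is well behaved by Theorem 4. It has three isolated fixed points. Its Jacobian at the origin has the eigenvalue $1+\mu$, so it is not nonexpansive in any norm. By Theorem 3, inside averaging with this map fails for some $T$.

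Some questions remain open. We have not decided the range $1\le\mu\Lambda\le2$ in Theorem 6 when $n\ge3$, nor found the best factor between $L/\pi$ and $3L/(1-L)$ in condition C2. Our results concern limit points in finite dimensions. They give convergence of the entire sequence when $T$ has a unique fixed point, and we make no such claim when it has several.
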